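# Learning LQG Controllers Beyond Small Noise: Two Exact Delay Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies joint state estimation and control of an unknown controllable and observable linear system from one noisy record of inputs, states and outputs. Liu et al. showed that a data-based linear quadratic Gaussian (LQG) controller is stabilizing when the noise is small enough. We determine when smallness can be dropped, and when the error caused by the noise vanishes as the record grows.

The noise has a known bound and may be adversarial, but it reacts to the input with a known delay $\tau\ge1$. Let $\nu$ be the controllability index of the system, and $\nu_s$ that of its Schur stable part. We use random sign inputs and one semi-definite program (SDP). If $\tau>\nu$, the learned controller is stabilizing with high probability on long records and converges to the model-based LQG controller, whatever the noise amplitude. If $\tau>\nu_s$, the same holds below a fixed amplitude. The system may be unstable.

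Both thresholds are exact for experiments that start at rest and have bounded inputs. If $\tau\le\nu$, large noise makes the system indistinguishable from two others, and no linear time-invariant (LTI) controller stabilizes all three. If $\tau\le\nu_s$, arbitrarily small noise leaves a proportional worst-case error in every one-step-ahead state estimator, however long the record.

*Index terms:* data-driven control, state estimation, adversarial noise, linear quadratic Gaussian, controllability index.

## I. Introduction

Output feedback rests on a state estimate, and a state estimate rests on a model. When no model is available, the fundamental lemma [2] allows a recorded trajectory to take its place. This has led to data-based regulators [3], unknown-input observers [4] and moving horizon estimators [5].

Liu, Sun, Wang, Bullo and Chen [1] treated estimation and control together. They built an LQG controller from an offline input-state-output record. Their main theorem gives robust global exponential stability (RGES) of the estimator and input-to-state practical stability (ISpS) of the closed loop, provided that the noise is below an unspecified level. Two questions remain. Must the noise be small? And does a longer record bring the design closer to the model-based one? For the design of [1], a constant disturbance already causes a permanent bias (Section V).

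We show that both answers are decided by how quickly the noise can react to the input. With $\nu_s\le\nu$ the indices defined in Section II, the results are summarized below. The negative entries are worst-case statements, made precise in Section IV.

| Delay | Small noise | Large noise |
|---|---|---|
| $1\le\tau\le\nu_s$ | stabilization, but a permanent estimation error | no reliable LTI stabilization |
| $\nu_s<\tau\le\nu$ | convergence to LQG | no reliable LTI stabilization |
| $\tau>\nu$ | convergence to LQG | convergence to LQG |

Several lines of work are related. Recent output-feedback designs certify all models compatible with a noise bound [6], or assume Gaussian noise and a signal-to-noise margin [7]. Mania, Tu and Recht [8] proved that the excess LQG cost is quadratic in the model error.

The closest work on large noise is that of Simchowitz, Boczar and Recht [9], from which we take the model of a delayed adversary. They need only input-output data, but assume spectral radius at most one and a delay that covers all estimated Markov parameters. They do not determine the least delay. For explosive systems, least squares needs a regularity condition even under white noise [10], [11]. Instrumental variables can repair this [11], and they have been used with non-causal models for unstable plants operating under a stabilizing controller [12]. Large attacks can also be tolerated if they are sufficiently infrequent [13]. To our knowledge, neither threshold in the table was known.

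Our tools have precedents. Residual-input correlations underlie instrumental variable methods [14] and cross-covariance noise bounds [15]. Eliminating the initial state by the Cayley–Hamilton theorem follows [16], [17]. Inputs containing every sign pattern come from worst-case identification [18], and the use of omitted values of analytic functions in simultaneous stabilization comes from [19].

The contributions are as follows.

- **c1)** One SDP retains the small-noise guarantee of [1] and removes the amplitude restriction when the input is random and $\tau>\nu$. The excess cost is then $O(1/T)$ for a record of length $T$.
- **c2)** For small noise, the same design converges to the LQG controller already when $\tau>\nu_s$. In particular, if no eigenvalue lies in the open unit disc, the noise may depend arbitrarily on the current state.
- **c3)** Neither threshold can be lowered, for any controllable and observable system.

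*Notation:* A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|d_t\|_\infty=\max_{s<t}\|d(s)\|$, and $H_k(u)$ for the Hankel matrix of depth $k$ of $u(0),\dots,u(T-1)$. The input is *persistently exciting* of order $k$ if $H_k(u)$ has full row rank. The symbols $c$ and $\delta$ denote large and small positive constants that may change between occurrences. They depend only on the system matrices and the LQG weights.

## II. Preliminaries and Problem Formulation

### A. Problem formulation

Consider
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Put $d(t)=\operatorname{col}(w(t),v(t))$.

**Assumption 1** (Minimality). $(A,B)$ is controllable and $(A,C)$ is observable.

**Assumption 2** (Data). The matrices are unknown. One trajectory $x(0),\dots,x(T)$, with its inputs and outputs and with $T>2n$, is recorded offline. Only $u$ and $y$ are available online.

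**Assumption 3** (Bounded offline noise). During the record, $\|d(t)\|\le\bar n$ for a known $\bar n$.

**Definition 1** (Reaction delay). The noise has *delay* $\tau$ if each $d(t)$ is a measurable function of $u(0),\dots,u(t-\tau)$ and of a random element $\zeta$ that is independent of the experimenter's randomization.

**Assumption 4** (Random input and delayed noise). The entries of the offline input are independent and uniform on $\{-1,1\}$. The offline noise has delay $\tau\ge1$, and $\tau$ is known.

*Remark 1.* No zero-mean or whiteness condition is imposed. A noise sequence fixed in advance has every delay. If $x(0)$ is included in $\zeta$, delay $1$ allows $d(t)$ to be any bounded function of $x(0),\dots,x(t)$.

Let $\Pi_s,\Pi_c,\Pi_u$ be the spectral projectors of $A$ for the eigenvalues inside, on and outside the unit circle. The controllability index $\nu$ is the least $k$ for which $[B\ \cdots\ A^{k-1}B]$ has rank $n$. Let $\nu_s$ be the least $k\ge0$ for which the columns of $\Pi_s[B\ \cdots\ A^{k-1}B]$ span $\operatorname{im}\Pi_s$. Thus $0\le\nu_s\le\nu\le n$.

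Let $\hat x$ be the state estimate and $e=x-\hat x$. We seek the following bounds, with $\lambda\in(0,1)$, for all initial conditions and all online noise:
$$\|x(t)\|+\|\hat x(t)\|\le c\lambda^t\big(\|x(0)\|+\|\hat x(0)\|\big)+c\|d_t\|_\infty,\tag{2}$$
$$\|e(t)\|\le c\lambda^t\big(\|e(0)\|+\kappa\|\hat x(0)\|\big)+c\|d_t\|_\infty.\tag{3}$$
Inequality (2) is exponential input-to-state stability, which implies ISpS. Inequality (3) is RGES when $\hat x(0)=0$. For other initial estimates, $\kappa$ measures the departure from RGES.

**Problem 1.** Determine for which delays and amplitudes a data-based controller can achieve (2) and (3), and when it can do so with $\kappa\to0$ as $T\to\infty$.

### B. Model-based LQG control

Fix positive definite weights $W_x,W_u$ and covariances $N_x,N_y$. For a stabilizing controller, let $J$ be the stationary value of $\mathbb E[x'W_xx+u'W_uu]$ when $w$ and $v$ are independent white Gaussian processes with these covariances. Among strictly proper controllers, the minimum $J_*$ is attained by [21]
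$$\hat x(t+1)=(A+BK-LC)\hat x(t)+Ly(t),\qquad u(t)=K\hat x(t).\tag{4}$$
Here $K=-(W_u+B'PB)^{-1}B'PA$ and $L=A\Sigma C'(C\Sigma C'+N_y)^{-1}$, where $P$ and $\Sigma$ are the stabilizing solutions of the control and filter Riccati equations. Our third objective is
$$J-J_*\le c\kappa^2.\tag{5}$$

### C. Relevant data-driven results

Theorem 9 of [1] asserts RGES and ISpS under Assumptions 1 and 2, for an input that is persistently exciting of order $n+1$ and sufficiently small noise. Its proof takes $\hat x(0)=0$. Theorem 3 below shows that this restriction cannot be removed in general.

Given a model $(\hat A,\hat B,\hat C)$, let $\hat K,\hat L$ be its LQG gains, and consider
$$\hat x(t+1)=(\hat A+\hat B\hat K-\hat L\hat C)\hat x(t)+\hat Ly(t),\qquad u(t)=\hat K\hat x(t).\tag{6}$$
Write the model error as
$$\alpha=\begin{bmatrix}A-\hat A\\ C-\hat C\end{bmatrix},\qquad \beta=\begin{bmatrix}B-\hat B\\0\end{bmatrix},\qquad D=\big\|[\alpha\ \ \beta]\big\|.$$
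The next lemma is a standard perturbation result; compare [8].

**Lemma 1** (Certainty equivalence). *Under Assumption 1, if $D\le\delta$, then (6) is well defined and satisfies (2), (3) and (5) with $\kappa=D$. Its matrices are within $cD$ of those of (4).*

*Proof.* The derivative of the control Riccati equation with respect to $P$ is $X\mapsto(A+BK)'X(A+BK)-X$, which is invertible. The same holds for the filter equation. By the implicit function theorem, the gains are smooth near $(A,B,C)$, so $\|\hat K-K\|+\|\hat L-L\|\le cD$.

Put $\Gamma=(A-\hat A)+(B-\hat B)\hat K-\hat L(C-\hat C)$, so that $\|\Gamma\|\le cD$. The closed loop is
$$\begin{bmatrix}\hat x(t+1)\\e(t+1)\end{bmatrix}=\begin{bmatrix}A+B\hat K-\Gamma&\hat LC\\ \Gamma&A-\hat LC\end{bmatrix}\begin{bmatrix}\hat x(t)\\e(t)\end{bmatrix}+\begin{bmatrix}\hat Lv(t)\\w(t)-\hat Lv(t)\end{bmatrix}.$$
At $D=0$ the matrix is block triangular and Schur stable. Choose $\lambda_0<\lambda<1$ above its spectral radius. In suitable induced norms, this matrix and $A-LC$ have norm below $\lambda_0$, and this persists for $D\le\delta$. Hence (2) holds with rate $\lambda_0$.

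Inserting that bound for $\hat x$ into the second row gives
$$\|e(t)\|\le c\lambda_0^t\|e(0)\|+cD\,t\lambda_0^{t-1}\big(\|e(0)\|+\|\hat x(0)\|\big)+c\|d_t\|_\infty,$$
which implies (3). Finally, $J$ is smooth on the open set of stabilizing controller matrices and is minimal at (4). Taylor's theorem gives (5). ∎

## III. Data-based LQG Control Using Noisy Data

### A. An SDP for the data-based model

Put $N=\lceil(T-2n)/2\rceil$ and $M=T-2n-N$. For an offline signal $f$, define its correlation with the input at lag $k$ by
$$\langle f\rangle_k=\frac1N\sum_{t=n}^{n+N-1}f(t+k)\,u(t)'.$$
The residual of a candidate model $\theta=(\tilde A,\tilde B,\tilde C)$ is
$$d_\theta(t)=\operatorname{col}\big(x(t+1)-\tilde Ax(t)-\tilde Bu(t),\ y(t)-\tilde Cx(t)\big).$$
Let $h=\min\{\tau,n+1\}$, or $h=1$ if no delay is assumed. We take $(\hat A,\hat B,\hat C)$ to be any optimal solution of
$$\min_{\theta,\tilde\varepsilon}\ \tilde\varepsilon\quad\text{s.t.}\quad\begin{cases}\|d_\theta(t)\|\le\bar n,&0\le t<T,\\ \|\langle d_\theta\rangle_k\|\le\tilde\varepsilon,&-n\le k<h.\end{cases}\tag{7}$$
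The constraints are linear matrix inequalities by Schur complements. The true system is feasible, and the minimum is attained because the feasible residual sequences form a compact set.

Define
$$\varepsilon=\max_{-n\le k<h}\|\langle d\rangle_k\|,\qquad \eta=\max_{-n\le k\le M}\|\langle u\rangle_k-\mathbf 1_{k=0}I\|.$$
The difference between the fitted residual and the true noise is $r(t)=\alpha x(t)+\beta u(t)$. Feasibility and optimality give
$$\|r(t)\|\le2\bar n\quad(0\le t<T),\qquad\|\langle r\rangle_k\|\le2\varepsilon\quad(-n\le k<h).\tag{8}$$

### B. Error of the data-based model

Assumptions 1–3 are in force. Lemmas 2–5 are deterministic and hold for every offline initial state. We use two facts repeatedly. By controllability, every matrix $Z$ with $n$ columns satisfies
$$\|Z\|\le c\sum_{j=0}^{n-1}\|ZA^jB\|.\tag{9}$$
Also, every $Q$ in the algebra $\mathbb R[A]$ of polynomials in $A$ can be written as $\sum_{j<n}q_jA^j$ with $\sum_j|q_j|\le c\|Q\|$. This algebra contains $\Pi_s,\Pi_c,\Pi_u$.

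The first lemma covers the setting of [1], by the argument of [16], [17].

**Lemma 2** (Small noise). *Suppose that $\gamma=\sigma_{\min}(H_{n+1}(u))/\sqrt{T-n}$ is positive and $H_{n+1}(u)$ has full row rank. If $\bar n\le\delta\gamma$, then $D\le c\bar n/\gamma$.*

*Proof.* Let $\sum_{j=0}^na_jz^j$ be the characteristic polynomial of $A$, and put $F_i=\sum_{j>i}a_jA^{j-1-i}$. For $0\le t<T-n$, the Cayley–Hamilton theorem gives
$$\sum_{j=0}^na_jr(t+j)=[\alpha\ \ \beta]\,G\operatorname{col}(u(t),\dots,u(t+n))+\alpha\sum_{i<n}F_iw(t+i),$$
where
$$G=\begin{bmatrix}F_0B&\cdots&F_{n-1}B&0\\a_0I&\cdots&a_{n-1}I&I\end{bmatrix}.$$
Each $F_i$ is a monic polynomial in $A$ of degree $n-1-i$, so $G$ has full row rank. Placing these identities side by side and using (8) yields $\sigma_{\min}(G)\gamma D\le c\bar n(1+D)$. For $\bar n\le\delta\gamma$, the last term is absorbed on the left. ∎

For the rest of this subsection, the input entries are $\pm1$ and $M>n$. Put
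$$\mu=\varepsilon+(\eta+\varepsilon)D,\qquad R_k=\langle x\rangle_k.$$
Correlating (1) with the input gives
$$R_{k+1}=AR_k+\mathbf 1_{k=0}B+E_k,\qquad E_k=B(\langle u\rangle_k-\mathbf 1_{k=0}I)+\langle w\rangle_k.\tag{10}$$
Here $\|E_k\|\le c(\eta+\varepsilon)$ for $-n\le k<h$, and $\|E_k\|\le c(\eta+\bar n)$ for $0\le k<M$. Thus $R_k$ is a perturbed impulse response. Its initial value may be exponentially large, but the negative lags show that it is almost invisible through $\alpha$.

**Lemma 3** (Information in the correlations). *For $Q\in\mathbb R[A]$ and $0\le j\le h-2$,*
$$\|\alpha QR_0\|\le c\|Q\|\mu,\qquad\|\beta\|\le c\mu,\qquad\|\alpha A^jB\|\le c\mu.$$

*Proof.* Since $\alpha R_k=\langle r\rangle_k-\beta\langle u\rangle_k$, (8) gives
$$\|\alpha R_k+\mathbf 1_{k=0}\beta\|\le c\mu\qquad(-n\le k<h).\tag{11}$$
By (10), $\|R_k-A^{k+n}R_{-n}\|\le c(\eta+\varepsilon)$ for $-n\le k\le0$. Using (11) for $k<0$, we obtain $\|\alpha A^jR_{-n}\|\le c\mu$ for $0\le j<n$. Expanding $QA^n$ in $I,\dots,A^{n-1}$ then gives $\|\alpha QA^nR_{-n}\|\le c\|Q\|\mu$, and the first claim follows.

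The second claim is now (11) at $k=0$. For $1\le k<h$, (10) gives $\|R_k-A^kR_0-A^{k-1}B\|\le c(\eta+\varepsilon)$. Together with (11) and the first claim, this proves the third. ∎

If $h>\nu$, Lemma 3 controls the whole model error. For shorter delays we also use the pointwise bound in (8). Put $b=\bar n+D$, and assume $\bar n\le1$. For $j<n$,
$$\alpha A^jx(t)=r(t+j)-\beta u(t+j)-\sum_{i<j}\alpha A^{j-1-i}\big(Bu(t+i)+w(t+i)\big).$$
Consequently,
$$\|\alpha Qx(t)\|\le c\|Q\|b\qquad(Q\in\mathbb R[A],\ 0\le t\le T-n).\tag{12}$$

**Lemma 4** (Explosive modes). *There is $\rho\in(0,1)$, depending only on $A$, such that $\bar n+\eta\le\delta$ implies $\|\alpha\Pi_u\|\le c(\mu+\rho^Mb)$.*

*Proof.* Let $S=\Pi_u(A\Pi_u+I-\Pi_u)^{-1}\in\mathbb R[A]$. Then $SA=\Pi_u$, $\Pi_uS=S$, and $\|S^k\|\le c\rho^k$ for some $\rho<1$. By (10),
$$R_M=A^MR_0+A^{M-1}B+\sum_{k=0}^{M-1}A^{M-1-k}E_k.$$
Multiplying by $\alpha A^{j+1}S^M$, for $0\le j<n$, gives
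$$\alpha\Pi_uA^jB=\alpha A^{j+1}S^MR_M-\alpha A^{j+1}\Pi_uR_0-\alpha\Pi_u\sum_{k=0}^{M-1}A^{j+1}S^{k+1}E_k.$$
The matrix $R_M$ involves only states up to time $T-n-1$, so (12) bounds the first term by $c\rho^Mb$. Lemma 3 bounds the second by $c\mu$. The third is at most $c(\eta+\bar n)\|\alpha\Pi_u\|$. Apply (9) with $Z=\alpha\Pi_u$, and absorb the third term on the left. ∎

The impulse response of a mode on the unit circle need not grow. For these modes we use stretches of input that happen to be resonant.

**Lemma 5** (Modes on the unit circle). *Let $\ell>n$. Suppose that every sequence of $n\ell$ vectors from $\{-1,1\}^m$ occurs as a consecutive block of $u(0),\dots,u(T-n-1)$. If $\bar n\le\delta$, then $\|\alpha\Pi_c\|\le cb/\ell$.*

*Proof.* Assume $\Pi_c\ne0$, and let $\psi$ be a row of $\alpha\Pi_c$. Let $z_1,\dots,z_{n_c}$ be the eigenvalues on the unit circle, with multiplicity. Put $q=\ell n_c$ and
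$$\chi(z)=\prod_{j=1}^{n_c}(z^\ell-z_j^\ell)=\sum_{i=0}^q\chi_iz^i.$$
The coefficients are real, $\sum_i|\chi_i|\le2^n$, and $\psi\chi(A)=0$. Define the row vectors
$$\phi_i=\sum_{j=i+1}^q\chi_j\psi A^{j-1-i}\qquad(0\le i<q),$$
and extend $\phi_i$ and $\chi_i$ by zero to all integers. Then $\phi_{i-1}=\phi_iA+\chi_i\psi$ for every $i$. Summation by parts gives
$$\sum_{i=0}^q\chi_i\psi x(t+i)=\sum_{i=0}^{q-1}\phi_i\big(Bu(t+i)+w(t+i)\big).$$
By hypothesis, there is $t$ with $t+q\le T-n$ such that $u(t+i)$ is a sign vector of $(\phi_iB)'$ for every $0\le i<q$. The left side is at most $cb$ by (12). Hence
$$\sum_i\|\phi_iB\|\le cb+\bar n\sum_i\|\phi_i\|.\tag{13}$$

Iterating the recursion for $\phi_i$ gives
$$\phi_iA^jB=\phi_{i-j}B-\sum_{k<j}\chi_{i-k}\psi A^{j-1-k}B.$$
So (9) implies $\sum_i\|\phi_i\|\le c\sum_i\|\phi_iB\|+c\|\psi\|$, with $c$ independent of $\ell$. Since $\|\psi\|\le cb$, combining this with (13) for small $\bar n$ yields $\sum_i\|\phi_i\|\le cb$. The coefficients $\chi_j$ vanish for $q-\ell<j<q$, so $\phi_{q-1-i}=\psi A^i$ for $0\le i<\ell$. Therefore
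$$\sum_{i<\ell}\|\psi A^i\|\le cb.\tag{14}$$

For each $i\ge1$, the polynomial $\prod_j(z^i-z_j^i)$ also annihilates $A$ on $\operatorname{im}\Pi_c$. Its constant term has modulus one and its coefficients have modulus at most $2^n$. Thus $\|\psi\|\le2^n\sum_{j=1}^{n_c}\|\psi A^{ij}\|$. Summing over $1\le i\le\lfloor(\ell-1)/n\rfloor$ and using (14) gives $\lfloor(\ell-1)/n\rfloor\,\|\psi\|\le cb$. Finally, $\lfloor(\ell-1)/n\rfloor\ge\ell/(2n)$. ∎

**Lemma 6** (Random inputs). *Let Assumption 4 hold, $p\in(0,1)$ and $T\ge c$. With probability at least $1-p/2$,*
$$\varepsilon\le c\bar n\sqrt{\frac{\log(2/p)}T},\qquad\eta\le c\sqrt{\frac{\log(2T/p)}T}.$$
*The pattern hypothesis of Lemma 5 holds for $\ell=\lfloor\log_2T/(3mn)\rfloor$ with probability at least $1-e^{-\sqrt T}$.*

*Proof.* For $k<h\le\tau$, the vector $d(t+k)$ is determined by $\zeta$ and the inputs before time $t$. Each entry of $N\langle d\rangle_k$ is therefore a sum of $N$ martingale differences bounded by $\bar n$. Each entry of $N(\langle u\rangle_k-\mathbf 1_{k=0}I)$ is either zero or a sum of $N$ martingale differences bounded by one, where each product is revealed with its later factor. Azuma's inequality and union bounds over at most $c$ and $cT$ entries, respectively, prove the first assertion.

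There are $2^{mn\ell}\le T^{1/3}$ patterns and $\lfloor(T-n)/(n\ell)\rfloor$ disjoint blocks. The probability that some pattern is absent is at most
$$T^{1/3}\exp\big(-T^{-1/3}\lfloor(T-n)/(n\ell)\rfloor\big),$$
which is below $e^{-\sqrt T}$ for $T\ge c$. ∎

### C. Robust data-based controller

We can now state the main result.

**Theorem 1** (Stability, estimation and cost). *Let Assumptions 1–3 hold, and let controller (6) be built from any optimal solution of (7). There are $c,\delta>0$ and $\lambda\in(0,1)$, depending only on $(A,B,C)$ and the weights, with the following property. In each case below, the controller is well defined, its matrices are within $c\kappa$ of those of (4), and (2), (3) and (5) hold. Let $p\in(0,1)$.*

*(a) If the input is persistently exciting of order $n+1$ and $\bar n\le\delta\gamma$, with $\gamma$ as in Lemma 2, this holds for every noise sequence with $\kappa=\bar n/\gamma$.*

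*(b) If Assumption 4 holds with $\tau>\nu$, the amplitude $\bar n$ is arbitrary, and $T\ge c(1+\bar n^2)\log(2/p)$, this holds with probability at least $1-p$ with*
$$\kappa=\bar n\sqrt{\log(2/p)/T}.$$

*(c) If Assumption 4 holds with $\tau>\nu_s$, $\bar n\le\delta$, and $T\ge c\log^2(2/p)$, this holds with probability at least $1-p$ with*
$$\kappa=\bar n\sqrt{\log(2/p)/T}+\mathbf 1_{\Pi_c\ne0}\,\frac{\bar n}{\log T}.$$

*Proof.* In each case the hypotheses make $\kappa$ as small as required. By Lemma 1, it suffices to prove $D\le c\kappa$. Case (a) is Lemma 2.

In case (b), $h-2\ge\nu-1$. Since $[B\ \cdots\ A^{\nu-1}B]$ has full row rank, Lemma 3 gives
$$D\le c\mu=c\varepsilon+c(\eta+\varepsilon)D.$$
On the first event of Lemma 6, the lower bound on $T$ makes $c(\eta+\varepsilon)\le1/2$. Hence $D\le c\varepsilon\le c\kappa$.

In case (c), both events of Lemma 6 hold with probability at least $1-p$. On them, Lemmas 4 and 5 apply. For $0\le j\le h-2$, Lemma 3 gives
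$$\|\alpha\Pi_sA^jB\|\le c\big(\mu+\|\alpha\Pi_u\|+\|\alpha\Pi_c\|\big).$$
Because $h-1\ge\nu_s$, the columns of these matrices $\Pi_sA^jB$ span $\operatorname{im}\Pi_s$. The same bound therefore holds for $\|\alpha\Pi_s\|$; it is trivial if $\nu_s=0$. Adding the bounds for $\beta$ and the three parts of $\alpha$, we obtain
$$D\le c\varepsilon+c(\eta+\varepsilon)D+c\big(\rho^M+\mathbf 1_{\Pi_c\neq0}/\ell\big)(\bar n+D).$$
The total coefficient of $D$ on the right is at most $1/2$ for small $\bar n$ and large $T$. Since $\rho^M\le c/\sqrt T$ and $1/\ell\le c/\log T$, it follows that $D\le c\kappa$. ∎

*Remark 2* (Comparison with existing results).

1. Case (a) recovers the conclusions of [1, Theorem 9] for our controller, with no restriction on the online noise. It mainly combines known arguments [8], [17].
2. Case (b) replaces small noise by a delay condition. In contrast to [9] and to least squares [10], it places no condition on the eigenvalues of $A$ or their multiplicities.
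3. Case (c) keeps the small-noise hypothesis and makes the error vanish. It allows correlation between the noise and the past inputs that an ordinary instrumental variable method would use as instruments.
4. Unlike the design of [1], program (7) uses $\bar n$. This is needed only for our proof of (c). The proof of (b) does not use the pointwise constraints, and that of (a) applies to the model minimizing $\max_t\|d_\theta(t)\|$.

## IV. Necessity of the Two Thresholds

Call an experiment *admissible* if it starts at $x(0)=0$ and its input entries lie in $[-1,1]$. The input may be random and may depend causally on the recorded signals. We set $u(t)=0$ for $t<0$.

We use Landau's theorem in the following form. There is an absolute constant $\Lambda$ such that every function $g$ that is holomorphic near the closed unit disc, vanishes at $0$, and omits $1$ and $-1$ on that disc satisfies $|g'(0)|\le\Lambda$. It follows from Schottky's theorem [20, Ch. XII] and Cauchy's estimate.

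**Theorem 2** (Large noise). *Let $(A,B,C)$ satisfy Assumption 1, and let $1\le\tau\le\nu$. There are two further systems $(A_\pm,B,C)$ satisfying Assumption 1, with the same index $\nu$, and a finite $\bar n$, such that:*

*(i) under suitable noises of delay $\tau$ and amplitude at most $\bar n$, the three systems generate identical data in every admissible experiment of every length;*

*(ii) no proper finite-dimensional LTI controller stabilizes all three.*

*Hence every data-based design of such a controller fails on one of them with probability at least $1/3$.*

*Proof.* By the definition of $\nu$, there is a unit vector $\xi$ with $\xi'A^kB=0$ for $0\le k\le\nu-2$. Put $A_\sigma=A+\sigma\xi\xi'$. By induction, $A_\sigma^kB=A^kB$ for $k\le\nu-1$. So every pair $(A_\sigma,B)$ is controllable with index $\nu$.

Some maximal minor of the observability matrix of $(A_\sigma,C)$ is a polynomial in $\sigma$ that is nonzero at $0$. We may therefore fix $\sigma_0>\Lambda$ such that both systems with $A_\pm=A_{\pm\sigma_0}$ are observable.

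For $\sigma\in\{0,\pm\sigma_0\}$, take $v=0$ and
$$w(t)=-A_\sigma^\nu Bu(t-\nu).$$
This noise has delay $\nu$, hence also delay $\tau$, and its amplitude is bounded independently of $T$. Substitution in (1) gives
$$x(t)=\sum_{k=1}^\nu A_\sigma^{k-1}Bu(t-k),$$
which does not depend on $\sigma$. This proves (i).

Suppose that one controller stabilizes all three systems. The closed-loop matrices are $\mathcal A$ and $\mathcal A\pm\sigma_0\tilde\xi\tilde\xi'$, where $\tilde\xi=\operatorname{col}(\xi,0)$. The function
$$g(z)=\sigma_0z\,\tilde\xi'(I-z\mathcal A)^{-1}\tilde\xi$$
is holomorphic near the closed unit disc, vanishes at $0$, and has derivative $\sigma_0$ there. Moreover,
$$\det\big(I-z(\mathcal A\pm\sigma_0\tilde\xi\tilde\xi')\big)=\det(I-z\mathcal A)\,\big(1\mp g(z)\big).$$
The left side has no zero in the closed disc, so $g$ omits $\pm1$. This contradicts $\sigma_0>\Lambda$ and proves (ii).

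The learned controller has the same law for the three systems, so the three failure probabilities sum to at least one. ∎

An estimator is *one-step-ahead* if $\hat x(t+1)$ is computed from the offline data, $\hat x(0)$, and the online inputs and outputs up to time $t$. It may be nonlinear or randomized. The estimators in [1] and in (6) are of this kind.

**Theorem 3** (Small noise). *Let $(A,B,C)$ satisfy Assumption 1, and let $1\le\tau\le\nu_s$. There is $c_1>0$ such that the following holds for every sufficiently small $\bar n>0$. There is a system $(A_+,B,C)$ satisfying Assumption 1, with the same index $\nu_s$ and $\|A_+-A\|=\bar n/c_1$, such that:*

*(i) under suitable noises of delay $\tau$ and amplitude at most $\bar n$, the two systems generate identical data in every admissible experiment of every length;*

*(ii) for some unit vector $x(0)=\hat x(0)$ and zero online noise, every one-step-ahead estimator has $\|e(1)\|\ge\bar n/(2c_1)$ with probability at least $1/2$ on one of the two systems.*

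*Proof.* By the definition of $\nu_s$, there is a unit vector $\xi$ with $\xi'\Pi_s=\xi'$ and $\xi'A^kB=0$ for $0\le k\le\nu_s-2$. Note that $\xi'\Pi_s\xi=1$. Put
$$c_1=\sqrt m\sum_{k\ge0}\|\xi'A^kB\|,\qquad f=\frac{\bar n\,\Pi_s\xi}{c_1\|\Pi_s\xi\|},\qquad A_+=A+f\xi'.$$
The constant $c_1$ is finite because $\xi'$ sees only stable modes, and positive by controllability.

The perturbation $f\xi'$ vanishes on $\ker\Pi_s$ and maps into $\operatorname{im}\Pi_s$. For small $\bar n$, it therefore preserves Assumption 1 and the projector $\Pi_s$. It also leaves $A^kB$ unchanged for $k\le\nu_s-1$, so it preserves $\nu_s$.

Run the original system without noise, and call its state $x^\circ$. The second system has the same trajectory under $v=0$ and
$$w(t)=-f\xi'x^\circ(t)=-f\sum_{k\ge\nu_s}\xi'A^{k-1}Bu(t-k).$$
This noise has delay $\nu_s\ge\tau$ and amplitude at most $c_1\|f\|=\bar n$, which proves (i).

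Start both systems online at $x(0)=\hat x(0)=\xi$, and couple all randomization. The offline data, $y(0)$ and $u(0)$ coincide, and hence so does $\hat x(1)$. The two true states at time $1$ differ by $f$. At least one error therefore has norm at least $\|f\|/2$, which proves (ii). ∎

*Remark 3.* Theorem 3 shows that for $\tau\le\nu_s$, the term $c\kappa$ in (3) cannot be made smaller than a multiple of $\bar n$. This matches Theorem 1(a). Taking $\tau=1$ also shows that, if $A$ has a stable mode, no one-step-ahead estimator built from such data can guarantee RGES for arbitrary $\hat x(0)$ under a noise bound alone.

## V. Examples

### A. Constant offline disturbance

Let $A=0$, $B=C=1$, $v=0$ and $w(t)=\bar n$, with random sign inputs. Then $x(t+1)=u(t)+\bar n$. The observer of [1] uses the least squares estimate of $A$, which by the law of large numbers converges to $\bar n^2/(1+\bar n^2)$. It is biased for every $\bar n>0$. This noise has every delay, so Theorem 1(b) applies to (7) at any amplitude and gives an excess cost of order $\bar n^2/T$.

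### B. State-dependent offline disturbance

For a single input, $\nu=n$, and $\nu_s$ is the number of eigenvalues in the open unit disc. Thus $A=\operatorname{diag}(2,1/2)$ and $B=C'=\operatorname{col}(1,1)$ exhibit the three rows of the table at $\tau=1$, $\tau=2$ and $\tau\ge3$.

For scalar systems, the critical amplitude in the middle row can be computed. Let $|A|\ge1$, $B=C=1$, $x(0)=0$ and $\tau=1$.

If $\bar n>|A|$, every $\tilde A$ with $|\tilde A|\le\bar n$ produces the same data $x(t)=u(t-1)$ under $w(t)=-\tilde Au(t-1)$. Thus $A$ cannot be recovered.

If $\bar n<|A|$, then at each step $u(t)$ has the sign of $Ax(t)+w(t)$ with conditional probability at least $1/2$. Such a step gives $|x(t+1)|=|Ax(t)+w(t)|+1$. In a run of such steps, the first makes $|x|\ge1$ and each later one increases $|x|$ by at least $|A|-\bar n$. Arbitrarily long runs occur almost surely, so $\max_{t<T}|x(t)|\to\infty$. By (8),
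$$\|\alpha\|\max_{t<T}|x(t)|\le2\bar n+\|\beta\|.$$
Together with Lemmas 3 and 6, this gives $D\to0$ in probability. The critical amplitude for recovering the model is therefore exactly $|A|$.

## VI. Conclusions

With bounded inputs and a known noise bound, the small-noise hypothesis in data-based LQG control can be removed exactly when the noise delay exceeds the controllability index. For small noise, the estimation error caused by the data can be made to vanish exactly when the delay exceeds the controllability index of the stable part. One SDP attains both thresholds.

The results have limits. The constants in Theorem 1 are not explicit, and we do not claim that the logarithmic rate for modes on the unit circle is optimal. The critical amplitude for $\nu_s<\tau\le\nu$ is determined only for scalar systems. Theorem 2 concerns fixed LTI controllers and does not exclude online adaptation. As in [1], the offline states are measured exactly, and an open-loop record of an unstable system may grow exponentially.
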